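# A SHORT COMPLEXITY PROOF FOR A PATH-FOLLOWING ALGORITHM IN MONOTONE LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

We give a short proof of the complexity theorem of Menniche, Zaoui and Benterki for monotone linear complementarity problems. Their full-Newton step method is based on the transformation $\psi(t)=t^{5/3}$. From a strictly feasible point with proximity at most $\frac14$ and barrier parameter $\frac12$, and with update parameter $\theta=\frac1{9\sqrt n}$, it reaches an accuracy $\epsilon<n$ within $\lceil 9\sqrt n\log\frac n\epsilon\rceil$ iterations. We keep the algorithm, the hypotheses and all these constants. The proof is self-contained. Its main ingredients are the arithmetic–geometric mean inequality, one derivative bound and an observation on signs.

*Keywords:* Interior-point method, Monotone linear complementarity problem, Full-Newton step, Iteration bound

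*Classification:* 90C51, 90C33, 65K05

## 1. INTRODUCTION

The monotone linear complementarity problem (LCP) contains the optimality conditions of linear and convex quadratic programming [1]. Interior-point methods (IPMs) solve it in polynomial time by following the central path [8].

Darvay [2] obtained new search directions for linear optimization by applying a function $\psi$ to the centering equation before linearizing it. This is known as an algebraic equivalent transformation (AET), and his choice was $\psi(t)=\sqrt t$. Later, Darvay et al. [3] studied $\psi(t)=t-\sqrt t$, and Kheirfam and Nasrollahi [7] studied integer powers of $\sqrt t$. For monotone LCPs, Haddou et al. [5] treated a family of concave functions, and Grimes and Achache [4] treated $\psi(t)=t^{5/2}$. Illés et al. [6] gave a unified analysis of a class of AET functions for $P_*(\kappa)$-LCPs, which Lee and Yun [9] extended to infeasible IPMs. For a different Newton-type step, a simple analysis appears in Ma et al. [10, Section 4.2].

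In [11], Menniche, Zaoui and Benterki introduced a method based on $\psi(t)=t^{5/3}$. Their main result, Theorem 4.9, is the iteration bound $O(\sqrt n\log\frac n\epsilon)$ for the threshold $\tau=\frac14$, the update parameter $\theta=\frac1{9\sqrt n}$ and the initial barrier parameter $\mu^0=\frac12$. Its proof uses eight lemmas and the monotonicity or extrema of nine auxiliary functions.

We prove the same theorem, with the same explicit iteration count, from three short lemmas. The main simplification is to split the vector that defines the proximity measure into two parts whose components have the same signs. This controls both the duality gap and the barrier update, without reference to the Newton step. The error of the Newton step is then bounded by the arithmetic–geometric mean (AM–GM) inequality, and strict feasibility follows from the signs of a sum and a product.

Alternating an update estimate with a quadratic convergence estimate is the classical short-step scheme [12]. Our Newton estimate also follows a known plan, used in [6, 9, 11]: first bound the deviation of the new complementarity products from their target, then convert this into a bound on the proximity. No result of these works is assumed in the proof.

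Sections 2 and 3 recall the problem and the algorithm. Section 4 contains the whole proof. Section 5 compares it with the closest earlier analyses, and Section 6 concludes.

Products, quotients, powers and other scalar functions of vectors are taken componentwise, as are inequalities between vectors. We write $e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the $\ell_1$-norm, so that $\|u\|\le\|u\|_1$. Logarithms are natural.

## 2. PROBLEM FORMULATION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, with $n\ge1$, we seek $x,y\in\mathbb R^n$ such that

$$y=Mx+q,\qquad x\ge0,\qquad y\ge0,\qquad x^Ty=0. \tag{1}$$

An *$\epsilon$-approximate solution* satisfies the first three conditions and $x^Ty\le\epsilon$. The standing assumptions are those of [11].

- **Assumption 1:** The set $F^0=\{(x,y): x>0,\ y>0,\ y=Mx+q\}$ of strictly feasible pairs is nonempty.
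- **Assumption 2:** $u^TMu\ge0$ for every $u\in\mathbb R^n$. Symmetry of $M$ is not required.

### 2.1. The central path

For $\mu>0$, the *$\mu$-center* is the pair in $F^0$ with

$$xy=\mu e. \tag{2}$$

These pairs form the *central path* [8]. A path-following method decreases $\mu$ while keeping (2) approximately true.

## 3. THE SEARCH DIRECTION

The direction, the proximity measure and the algorithm of this section are taken from [11]. Write (2) as $(xy/\mu)^{5/3}=e$. At a point $(x,y)\in F^0$, the Newton equations are

$$\begin{cases}\Delta y=M\Delta x,\\[2pt] y\Delta x+x\Delta y=\frac35\mu\left(\left(\frac{xy}\mu\right)^{-2/3}-\frac{xy}\mu\right).\end{cases} \tag{3}$$

Put

$$v=\sqrt{\frac{xy}\mu},\qquad d_x=\frac{v\Delta x}x,\qquad d_y=\frac{v\Delta y}y,\qquad \bar M=DMD, \tag{4}$$

where $D=\operatorname{diag}(\sqrt{x/y})$. Then (3) is equivalent to

$$d_y=\bar Md_x,\qquad d_x+d_y=P_v:=\tfrac35\left(v^{-7/3}-v\right). \tag{5}$$

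By Assumption 2, $u^T\bar Mu\ge0$ for all $u$. Hence $I+\bar M$ is nonsingular, so (5) has a unique solution. This solution satisfies

$$d_x^Td_y\ge0. \tag{6}$$

The proximity measure is

$$\delta(x,y,\mu)=\|v^{-7/3}-v\|=\tfrac53\|P_v\|. \tag{7}$$

---

**Algorithm 1** The full-Newton step method of [11]

**Require:** $\epsilon>0$; $\theta,\tau\in(0,1)$; $(x^0,y^0)\in F^0$ and $\mu^0>0$ with $\delta(x^0,y^0,\mu^0)\le\tau$.

1. $(x,y,\mu)\leftarrow(x^0,y^0,\mu^0)$.
2. **while** $x^Ty>\epsilon$ **do**
3. $\quad\mu\leftarrow(1-\theta)\mu$.
4. $\quad$Compute $(\Delta x,\Delta y)$ from (3).
5. $\quad(x,y)\leftarrow(x+\Delta x,\ y+\Delta y)$.
6. **end while**

---

## 4. ANALYSIS OF THE ALGORITHM

We begin with a scalar inequality, which bounds the error caused by linearizing $\psi$.

**Lemma 4.1.** For $t>0$, let $r(t)=\frac25t^2+\frac35t^{-4/3}-1$. Then

$$0\le r(t)\le\tfrac25\left(t^{-7/3}-t\right)^2.$$

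*Proof.* After expanding the square, the two inequalities read

$$\frac{2t^2+3t^{-4/3}}5\ge1\qquad\text{and}\qquad\frac{2t^{-14/3}+5}7\ge t^{-4/3}.$$

Both are instances of the AM–GM inequality, for five and for seven numbers respectively. □

The second lemma describes a full-Newton step with $\mu$ fixed.

**Lemma 4.2.** Let $(x,y)\in F^0$, $\mu>0$ and $\delta=\delta(x,y,\mu)\le\frac12$. Then $(x_+,y_+)=(x+\Delta x,y+\Delta y)$ belongs to $F^0$, and

$$\delta(x_+,y_+,\mu)\le\tfrac76\delta^2.$$

*Proof.* By (4), $x_+=\frac xv(v+d_x)$ and $y_+=\frac yv(v+d_y)$. Thus (5) gives

$$w:=\frac{x_+y_+}\mu=(v+d_x)(v+d_y)=v^2+vP_v+d_xd_y=e+r(v)+d_xd_y.$$

By (6) and (7),

$$\|d_xd_y\|_1\le\tfrac12\left(\|d_x\|^2+\|d_y\|^2\right)\le\tfrac12\|d_x+d_y\|^2=\tfrac9{50}\delta^2<\tfrac1{20}.$$

Lemma 4.1 gives $r(v)\ge0$ and $\|r(v)\|_1\le\frac25\delta^2$. Therefore

$$w\ge\tfrac{19}{20}e,\qquad \|w-e\|\le\left(\tfrac25+\tfrac9{50}\right)\delta^2\le\tfrac7{12}\delta^2. \tag{8}$$

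The vectors $v+d_x$ and $v+d_y$ have the positive product $w$ and the positive sum $2v+P_v=\frac75v+\frac35v^{-7/3}$, so both are positive. Hence $x_+,y_+>0$. Since $\Delta y=M\Delta x$, we get $(x_+,y_+)\in F^0$.

Finally, $\delta(x_+,y_+,\mu)=\|h(w)\|$, where $h(t)=t^{-7/6}-t^{1/2}$. We have $h(1)=0$ and, for $t\ge\frac{19}{20}$,

$$|h'(t)|=\tfrac76t^{-13/6}+\tfrac12t^{-1/2}\le\tfrac53\left(\tfrac{20}{19}\right)^3<2.$$

The mean value theorem and (8) yield $\|h(w)\|\le2\|w-e\|\le\frac76\delta^2$. □

The last lemma bounds the duality gap and the effect of decreasing $\mu$.

**Lemma 4.3.** Let $x,y>0$, $\mu>0$, $0<\theta<1$ and $\delta=\delta(x,y,\mu)$. Then

$$x^Ty\le\mu\left(\sqrt n+\delta\right)^2\qquad\text{and}\qquad\delta\big(x,y,(1-\theta)\mu\big)\le\frac{\delta+\frac53\theta\sqrt n}{\sqrt{1-\theta}}.$$

*Proof.* The vectors $v^{-7/3}-e$ and $e-v$ have the same sign in each component, and their sum has norm $\delta$. Hence

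$$\left\|a\left(v^{-7/3}-e\right)+(e-v)\right\|\le\delta\qquad\text{for }0\le a\le1.$$

Subtracting $(1-a)e$ inside the norm and using the triangle inequality, we obtain

$$\left\|av^{-7/3}-v\right\|\le\delta+(1-a)\sqrt n\qquad\text{for }0\le a\le1. \tag{9}$$

The choice $a=0$ proves the first claim, because $x^Ty=\mu\|v\|^2$.

For the second claim, take $a=(1-\theta)^{5/3}$. The update replaces $v$ by $v/\sqrt{1-\theta}$, so the left side of (9) equals $\sqrt{1-\theta}\;\delta(x,y,(1-\theta)\mu)$. On the right side, $1-a\le\frac53\theta$ by Bernoulli's inequality. □

We now obtain Theorem 4.9 of [11], together with the explicit count of [11, Lemma 4.8]. Let $(x^k,y^k)$ and $\mu^k=(1-\theta)^k\mu^0$ denote the values after $k$ iterations.

**Theorem 4.4.** Suppose that Assumptions 1 and 2 hold. Let $n\ge1$, $\epsilon>0$, $\theta=\frac1{9\sqrt n}$ and $\tau=\frac14$, and let $(x^0,y^0)\in F^0$ and $\mu^0>0$ satisfy $\delta(x^0,y^0,\mu^0)\le\tau$. Then every iterate of Algorithm 1 satisfies

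$$(x^k,y^k)\in F^0,\qquad\delta(x^k,y^k,\mu^k)\le\tfrac14, \tag{10}$$

and the algorithm stops with an $\epsilon$-approximate solution after at most

$$\max\left\{0,\ \left\lceil9\sqrt n\,\log\frac{2n\mu^0}\epsilon\right\rceil\right\}$$

iterations. In particular, for $\mu^0=\frac12$ and $\epsilon<n$, it needs at most $\lceil9\sqrt n\log\frac n\epsilon\rceil$ iterations, which gives the bound $O(\sqrt n\log\frac n\epsilon)$.

*Proof.* Property (10) holds for $k=0$. Suppose that it holds for some $k$ and that another iteration is performed. Since $\theta\le\frac19$, Lemma 4.3 gives

$$\delta(x^k,y^k,\mu^{k+1})^2\le\frac98\left(\frac14+\frac5{27}\right)^2=\frac{2209}{10368}<\frac3{14}<\frac14.$$

So Lemma 4.2 applies with $\mu=\mu^{k+1}$. It shows that $(x^{k+1},y^{k+1})\in F^0$ and

$$\delta(x^{k+1},y^{k+1},\mu^{k+1})<\frac76\cdot\frac3{14}=\frac14.$$

This proves (10) by induction. By Lemma 4.3 again,

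$$(x^k)^Ty^k\le\mu^k\left(\sqrt n+\tfrac14\right)^2\le\tfrac{25}{16}n\mu^k\le2n\mu^0\exp(-k\theta). \tag{11}$$

The right side is at most $\epsilon$ once $k\ge\frac1\theta\log\frac{2n\mu^0}\epsilon$. □

**Remark 4.5.** Algorithm 1 decreases $\mu$ before the Newton step, whereas [11, Lemma 4.7] considers the opposite order. The same iteration bound holds for that order. By Lemma 4.2, the first step gives $(x^1,y^1)\in F^0$ with $\delta(x^1,y^1,\mu^0)\le\frac7{96}<\frac14$. The later points are those of Algorithm 1 started from $(x^1,y^1,\mu^0)$. Hence (11) gives $(x^k)^Ty^k\le\frac{25}{16}n\mu^{k-1}\le\frac{25}{16}\cdot\frac98n\mu^k<2n\mu^k$ for $k\ge1$, and the estimate for $k=0$ is unchanged.

## 5. COMPARISON WITH EARLIER ANALYSES

The algorithm is unchanged, so we refer to [11, Section 5] for numerical experiments. Table 1 shows what replaces each part of the original proof.

**Tab. 1.** The two proofs of the complexity theorem

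| Task | Proof in [11] | Present proof |
|---|---|---|
| Product $d_xd_y$ | Three estimates (Lemma 4.1) | One $\ell_1$-estimate |
| Linearization error | Minimization of one function and monotonicity of a quotient (Lemmas 4.2, 4.5) | AM–GM, twice |
| Strict feasibility | Continuity along the step (Lemma 4.2) | Positive sum and product |
| Proximity after the step | A quoted lemma and monotonicity of a second quotient (Lemmas 4.3–4.5) | One derivative bound |
| Duality gap | Expansion of the new products, for $n\ge2$ (Lemma 4.6) | (9) with $a=0$, for $n\ge1$ |
| Barrier update | Monotonicity in $t$, $\delta$ and $\theta$, then a numerical evaluation (Lemma 4.7) | (9) with $a=(1-\theta)^{5/3}$ |

Some auxiliary lemmas of [11] are stated on the larger range $\delta<\frac{10}3$ or with sharper intermediate constants. The theorem does not need these refinements, and we do not reprove them.

The closest general analysis is that of Illés et al. [6], which we describe in the form used by Lee and Yun [9]. It assumes three pointwise conditions on $\psi$, with constants $c_1,c_2,c_3$ that must be found and verified for each function. Scalar estimates of the kind proved above are therefore an input to it. For $\psi(t)=t^{5/3}$, Lemma 4.1 gives the second condition with $c_2=\frac{40}9$, and letting $t\to\infty$ shows that no smaller value is admissible.

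Moreover, the update and Newton estimates in [9, Lemmas 4.10 and 4.11], used as stated, do not give (10) for the present parameters. They use the measure $\|P_v\|/2$, in which the threshold is $\frac3{40}$. The update estimate assumes $c_1\ge1$ and returns a bound of at least $\theta\sqrt n=\frac19$. The Newton estimate squares this bound and multiplies it by $c_1(c_2+2)\ge\frac{58}9$. The result is at least $\frac{58}{729}$, which exceeds $\frac3{40}$.

## 6. CONCLUSION

We have proved the complexity theorem of [11] with its original neighborhood, update parameter and iteration count. The argument is a single induction: the barrier update takes $\delta\le\frac14$ to $\delta^2<\frac3{14}$, and one full-Newton step restores $\delta\le\frac14$. It would be natural to try the same sign splitting on other power transformations, such as those of [4, 7].
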